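# Borrowing strength in tests of separable structure for replicated spatio-temporal point processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Doubly stochastic models for replicated spatio-temporal point processes often take each latent intensity to be a temporal function times a spatial function. We ask how much the replications help in testing this assumption, or the weaker one that each intensity is a sum of $k$ such products. For $n$ replications with about $m$ events each, and $\beta$-smooth intensities in dimension $d$, we prove that the minimax separation distance is of order $(m\,n^{1/(2k)})^{-2\beta/(4\beta+d)}$ for all $n\ge1$ and $m\ge1$. Thus $n$ replications are worth $n^{1/2}$ when testing one term, $n^{1/4}$ for two and $n^{1/6}$ for three. If $j$ singular values of every intensity are bounded away from zero, $k$ is replaced by $k-j+1$, and a single test attains all these rates. For bounded counts we also find the rate when each term is itself smooth. It involves the spatial dimension but not the temporal one.

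## 1 Introduction

When a point process is observed on many days, each day may have its own intensity but too few events to estimate it. Gervini (2019) handles such data by letting the latent intensity factorize as

$$\Lambda(t,\mathbf s)=R\,\Lambda_t(t)\,\Lambda_s(\mathbf s),\tag{1}$$

with correlated log-Gaussian factors whose components are estimated from all days together. In the motivating example, $t$ is the starting time of a bike trip and $\mathbf s$ its destination.

Under (1), time and destination are independent within a day, and any association between them comes from day-to-day variation. If commuters and tourists ride on the same day, two products may be needed, and $k$ groups of riders may need $k$. Pooling the days does not settle the matter, since an average of separable functions need not be separable. The question of this paper is how much strength can be borrowed across replications in deciding whether $k$ terms suffice for every one of them.

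Earlier work covers either one term or one replication. Separability tests for a single pattern are given by Schoenberg (2004) and Ghorbani et al. (2021). For $k=n=1$ the problem is that of testing independence, whose minimax rates are known (Berrett et al., 2021; Albert et al., 2022). For $k=1$ and general $n$ it is a test of conditional independence given the day. The closest results are those of Canonne et al. (2018), Neykov et al. (2021) and Kim et al. (2022), who add up four-point statistics over strata. For $k=1$ we use the same idea.

For $k\ge2$ there are tests of the rank of one matrix (Robin and Smith, 2000; Chen and Fang, 2019), and methods for counting the terms of one density (Kasahara and Shimotsu, 2014; Kwon and Mbakop, 2021). Thépaut and Verzelen (2021) give optimal rates for spectral functionals of one noisy matrix. Rank testing for one quantum state is studied by O'Donnell and Wright (2015) and Wang (2026). We know of no minimax result for many noisy low-rank objects whose factors are all different.

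We show that the effective number of events in this problem is $m\,n^{1/(2k)}$, with no logarithmic factors. The slow growth in $n$ is caused by weak terms, and we determine exactly how the exponent improves as more terms are strong. The effect resembles the slow rates caused by coalescing components in finite mixtures (Heinrich and Kahn, 2018), although here every replication has its own components.

Several of our tools are standard. Products of independent determinant estimates appear in Kong (2020). The lower bounds combine random bumps (Ingster and Suslina, 2003) with moment matching (Lepski et al., 1999), which Thépaut and Verzelen (2021) apply to singular values. The main additional step is a random normalization that keeps days with strong terms from drowning out the others.

Section 2 sets up the model and Section 3 constructs the test. The minimax rates are stated in Section 4, and their implications for bike sharing data are discussed in Section 5. All proofs are in the Supplementary Material that follows the references.

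## 2 Doubly stochastic model with several separable terms

Let $B_t=[0,1]^{d_1}$, $B_s=[0,1]^{d_2}$ and $d=d_1+d_2$. The usual case is $d_1=1$, $d_2=2$. Given $\Lambda_1=\lambda_1,\dots,\Lambda_n=\lambda_n$, the replications $X_1,\dots,X_n$ are independent Poisson processes on $B_t\times B_s$ with intensities $m\lambda_i$. The scale $m\ge1$ is known, and the $\lambda_i$ are nonnegative, nonzero and square integrable. Given its count $N_i$, the events of $X_i$, listed in random order, are independent with density $p_i=\lambda_i/\int\lambda_i$.

The *rank* of $\lambda$ is the least $k$ such that $\lambda(t,\mathbf s)=\sum_{l=1}^kf_l(t)g_l(\mathbf s)$ for real functions $f_l$ and $g_l$. Model (1) is the case of rank one. If $\sigma_1(\lambda)\ge\sigma_2(\lambda)\ge\cdots$ are the singular values of the kernel $\lambda$, its $L^2$ distance to the functions of rank at most $k$ is

$$\Delta_k(\lambda)=\Big\{\sum_{l>k}\sigma_l^2(\lambda)\Big\}^{1/2}.$$

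For a fixed $k\ge1$ we test

$$H_0:\ \operatorname{rank}\lambda_i\le k\ \text{ for all } i\qquad\text{against}\qquad H_1(\epsilon):\ \frac1n\sum_{i=1}^n\Delta_k^2(\lambda_i)\ge\epsilon^2 .$$

Error probabilities are computed given the $\lambda_i$. The latent intensities may therefore be seasonal or serially dependent.

The first result identifies the order of the summaries that a test must use.

**Theorem 1.** *(a) For a replication with random intensity $m\Lambda$, the distribution of the events given $N=2k+2$ determines whether $\operatorname{rank}\Lambda\le k$ almost surely.*

*(b) There are two laws for $\Lambda$, each supported on finitely many smooth positive functions, with the following properties. The rank is always $k$ under the first and always $k+1$ under the second. The two laws give the same distribution of $N$. For each $r\le2k+1$ they give the same product density of order $r$ and the same distribution of the events given $N=r$.*

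So, without further assumptions on the law of $\Lambda$, even (1) cannot be checked from intensities, pair correlations and third-order summaries.

## 3 Test construction

### 3.1 Estimation of minors

Fix a smoothness index $\beta>0$. At level $J$, consider the piecewise polynomials of degree less than $\beta$ on the dyadic cubes of side $2^{-J}$ in $B_t$, and likewise in $B_s$. These spaces are nested. Choose orthonormal bases $\phi_1=1,\phi_2,\dots$ and $\psi_1=1,\psi_2,\dots$, ordered by level. The dimensions at level $J$ are $q_1\asymp2^{Jd_1}$ and $q_2\asymp2^{Jd_2}$.

For a day with density $p$, let $A$ be the $q_1\times q_2$ matrix with entries $A_{uv}=\iint p\,\phi_u\psi_v$. Its rank is at most that of $p$. For index lists $I$ and $I'$ of length $r$, any $r$ events of that day give an unbiased estimator of the minor $\det A_{II'}$:

$$\frac1{r!}\,\det[\phi_u(t_l)]_{u\in I,\,l\le r}\ \det[\psi_v(\mathbf s_l)]_{v\in I',\,l\le r}.\tag{2}$$

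Let $1\le j\le k$ and $\kappa=k-j+1$. A *pivot* of size $j$ is a pair $(I_0,I_0')$ of sets of $j$ indices, all of level at most a constant $J_0$. It defines the matrix of bordered minors

$$S_{uv}=\det A_{(I_0,u),(I_0',v)},\qquad u\notin I_0,\ v\notin I_0'.$$

Under $H_0$ the rank of $S$ is less than $\kappa$. For the pivot $(\{1\},\{1\})$, $S$ is the cross-covariance matrix of the temporal and spatial basis functions.

We call a day *active* if $N_i\ge4k^3b$, where $b$ is a batch size. On an active day, averaging (2) over $b$ disjoint groups of $j+1$ events gives an estimator $\hat S$ of $S$. There are enough events for $2\kappa^2$ independent copies of $\hat S$.

### 3.2 Combining the replications

Let $e_r(S)$ be the $r$th elementary symmetric function of the squared singular values of $S$, with $e_0=1$. It equals the sum of the squared $r\times r$ minors, so $\operatorname{rank}S<\kappa$ if and only if $e_\kappa(S)=0$. For sets $I=\{u_1<\dots<u_r\}$ and $I'=\{v_1<\dots<v_r\}$, define the mixed minor

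$$W(S_1,\dots,S_r)_{II'}=\frac1{r!}\sum_{\pi,\pi'}\operatorname{sgn}\pi\,\operatorname{sgn}\pi'\prod_{l=1}^r(S_l)_{u_{\pi(l)}v_{\pi'(l)}},$$

where $\pi$ and $\pi'$ range over the permutations of $1,\dots,r$. This form is symmetric and multilinear, and $W(S,\dots,S)_{II'}=\det S_{II'}$. With $\eta=\sqrt{q_1q_2}/b$ and independent copies of $\hat S$, the statistic

$$\hat x_r=\eta^{-r}\big\langle W(\hat S_1,\dots,\hat S_r),\,W(\hat S_{r+1},\dots,\hat S_{2r})\big\rangle$$

is unbiased for $x_r=e_r(S)/\eta^r$. Norms and inner products of arrays are Euclidean throughout.

Under $H_0$, the standard deviation of $\hat x_\kappa$ can be as large as $1+x_1+\dots+x_{\kappa-1}$. This quantity varies from day to day, so we divide by an estimate of it. Let

$$\hat D_r=1+\sum_{l=1}^r\big(|\hat x_l'|+|\hat x_l''|\big),\qquad T=\sum_{i\text{ active}}\frac{\hat x_{\kappa,i}}{\hat D_{\kappa-1,i}},\tag{3}$$

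where $\hat x_l'$ and $\hat x_l''$ are copies of $\hat x_l$, and all statistics in the ratio use disjoint events. This takes $2\kappa^2$ copies of $\hat S$. Using two copies of each $\hat x_l$ gives the denominator the inverse second moment that we need.

The test rejects $H_0$ if $T>K\sqrt n$ for some $j\le k$ and some pivot of size $j$.

### 3.3 Choice of tuning parameters

Let $M$ be the constant in assumption A1 below, and take $b=\lceil m/(8k^3M)\rceil$. Choose $J_0$ so that both dimensions at that level exceed $k$, and so that every density allowed by A1 is within $L^2$ distance $1/(2M^2)$ of its projection. For pivots of size $j$, let $J$ be the least integer with

$$J\ge J_0,\qquad 2^J\ge\big(m\,n^{1/(2\kappa)}\big)^{2/(4\beta+d)}.$$

The threshold $K$ is a constant supplied by Chebyshev's inequality. These choices are conservative and are designed to attain the optimal rate.

## 4 Minimax rates

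Let $\|\cdot\|_\beta$ be the Hölder norm. It is the largest of the sup norms of the derivatives up to order $\lceil\beta\rceil-1$ and the Hölder constants, of exponent $\beta-\lceil\beta\rceil+1$, of the highest ones. We fix $M\ge M_0$, where $M_0$ depends only on $k,\beta,d_1,d_2$, and use these assumptions:

**A1.** For all $i$, $\|\lambda_i\|_\beta\le M$ and $\int\lambda_i\ge1/M$.

**A2($j$).** For all $i$, $\sigma_j(\lambda_i)\ge1/M$.

Since $\sigma_1(\lambda)\ge\int\lambda$, A2(1) follows from A1. The *risk* of a test is its largest type I error probability plus its largest type II error probability. For $1\le j\le k$ put

$$\epsilon_j=\Big(m\,n^{1/\{2(k-j+1)\}}\Big)^{-2\beta/(4\beta+d)}.$$

**Theorem 2.** *For each $\alpha\in(0,1)$ there are positive constants $K$, $C_1$ and $C_0$, depending only on $\alpha,k,\beta,M,d_1,d_2$, such that the following hold for all $n\ge1$ and $m\ge1$.*

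*(a) Under A1 and $H_0$, the test of Section 3 rejects with probability at most $\alpha$. For every $j\le k$, under A1, A2($j$) and $H_1(C_1\epsilon_j)$, it rejects with probability at least $1-\alpha$.*

*(b) For every $j\le k$, every test of $H_0$ against $H_1(C_0\epsilon_j)$ has risk at least $1-\alpha$. This is true with both hypotheses restricted by A1 and A2($j$), and with $H_0$ further restricted to sums of $k$ products of positive functions.*

If all days were known to share one intensity, their superposition would be sufficient. Theorem 2 with one replication would then give an effective number of events $mn$. Letting the intensity vary reduces this to $m\sqrt n$ when all $k$ terms are strong, and to $m\,n^{1/(2k)}$ in general. The test need not know how many terms are strong.

For $k=1$, the null distribution in the proof of (b) is the homogeneous Poisson process. This is a limiting case of Gervini's model, so assuming log-Gaussian factors under the null does not improve the rate. Log-Gaussian intensities are unbounded, but the bound on the level extends to them with a suitable $K$; see the remark after Lemma 4.

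For independent replications one may prefer a separation stated in terms of the law of $\Lambda$.

**Corollary.** *Suppose the $\Lambda_i$ are independent and identically distributed, and satisfy A1 and A2($j$) almost surely. For the alternative $E\Delta_k^2(\Lambda)\ge\epsilon^2$, Theorem 2 holds with $\max(\epsilon_j,n^{-1/2})$ in place of $\epsilon_j$.*

Assumption A1 makes the intensity smooth, but not its individual terms. For a superposition of $k$ models of the form (1), a smaller null hypothesis is natural:

**A3.** For all $i$, $\lambda_i=\sum_{l=1}^kf_{il}\,g_{il}$ with $\|f_{il}\|_\beta\le M$ and $\|g_{il}\|_\beta\le M$.

For $k=1$, A3 follows from A1 and $H_0$ after enlarging $M$. For $k\ge2$ it changes the answer.

**Theorem 3.** *Let $k\ge2$, $d_1<d_2$ and $m$ be fixed, assume A1, and put*

$$\epsilon_*=n^{-\beta/\{k(4\beta+d_2)\}}.$$

*For each $\alpha\in(0,1)$ there are positive constants $C_1$ and $C_0$, independent of $n$, with the following properties. Some test of A3 against $H_1(C_1\epsilon_*)$ has risk at most $\alpha$. Every test of A3 against $H_1(C_0\epsilon_*)$ has risk at least $1-\alpha$, even if the factors in A3 are required to be positive.*

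Smooth terms thus remove the temporal dimension from the rate, but the factor $k$ in the exponent remains.

We do not treat unknown $\beta$, vanishing $m$, or growing $m$ under A3. Our alternatives are far from all functions of rank $k$. The results therefore do not cover an intensity that has rank $k$ but needs more than $k$ nonnegative terms.

## 5 Application: how informative is a season of bike trips?

We have run no simulations and have not reanalyzed the data, but the rates indicate what such data can show. Gervini (2019) studies $n=244$ days at a Chicago station with about 4,300 trips, so $m\approx18$. Ignoring constants, the effective numbers of events are as follows.

| Hypothesis tested | Effective number | Value |
|---|---|---|
| $k$ terms, same intensity every day | $mn$ | 4,300 |
| Factorization (1) | $m\,n^{1/2}$ | 275 |
| Two terms per day | $m\,n^{1/4}$ | 70 |
| Three terms per day | $m\,n^{1/6}$ | 44 |

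Take $\beta=2$ and $d=3$. Halving the detectable distance requires about $6.7$ times as many events per day, whatever the value of $k$. To obtain the same gain from a longer record, one needs about $45$ times as many days for $k=1$ and $2{,}048$ times as many for $k=2$. Additional seasons therefore help appreciably in checking (1), but do little to rule out a weak third group of riders. For that purpose busier stations are much more valuable.

## Supplementary Material

The letters $c$ and $c'$ denote positive constants that may change from line to line and do not depend on $n$, $m$ or the $\lambda_i$. We write $\delta^2(S)=\sum_{l\ge\kappa}\sigma_l^2(S)$ for the squared distance from $S$ to the matrices of rank less than $\kappa$.

### S1 Minors

**Lemma 1.** *Estimator (2) is unbiased. Consequently $E\hat S=S$, and $\operatorname{cov}(\hat S)\le(\Omega/b)\,\mathrm{Id}$ for any $\Omega\ge\|p\|_\infty^{j+1}$.*

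*Proof.* Expanding both determinants and using independence gives unbiasedness. Under Lebesgue measure, the functions (2) indexed by distinct pairs of index sets are orthonormal. The joint density of $j+1$ events is at most $\Omega$. So a linear combination of these functions with a unit coefficient vector has second moment at most $\Omega$. Averaging $b$ independent copies divides the covariance by $b$. ∎

**Lemma 2.** *Let $A_0=A_{I_0I_0'}$. If $\operatorname{rank}A\le k$, then $\operatorname{rank}S<\kappa$. For any $A$ with $\det A_0\ne0$, the distance from $A$ to the matrices of rank at most $k$ is at most $\delta(S)/|\det A_0|$.*

*Proof.* We have

$$S_{uv}=\det(A_0)A_{uv}-A_{uI_0'}\operatorname{adj}(A_0)A_{I_0v}.$$

If $A_0$ is invertible, $S/\det A_0$ is its Schur complement, which has rank $\operatorname{rank}A-j$. Moreover, $A$ is a matrix of rank $j$ plus this complement padded with zeros. Both claims follow in this case.

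Now let $A_0$ be singular and $\operatorname{rank}A\le k$. The adjugate has rank at most one, and so does $S$. This suffices if $j<k$. If $j=k$, all minors of order $j+1$ vanish and $S=0$. ∎

**Lemma 3.** *(i) For $l\le r$, the map $S_1\otimes\dots\otimes S_l\mapsto W(S_1,\dots,S_l,S,\dots,S)$, with $r$ arguments in all, extends to a linear map $\Phi_l$ of operator norm at most $e_{r-l}(S)^{1/2}$.*

*(ii) For $0\le r<\kappa$, $e_\kappa(S)\ge e_r(S)\,\delta(S)^{2(\kappa-r)}/\kappa!$.*

*Proof.* Let $P_r$ and $P_r'$ be the orthogonal projections onto the antisymmetric $r$-tensors in the row and column spaces. In the standard orthonormal bases of these tensors, $W(S_1,\dots,S_r)$ is the matrix of $P_r(S_1\otimes\dots\otimes S_r)P_r'$. Since $P_r=P_r(\mathrm{Id}\otimes P_{r-l})$, and similarly for $P'_r$,

$$\Phi_l(Z)=P_r\big\{Z\otimes\big(P_{r-l}S^{\otimes(r-l)}P'_{r-l}\big)\big\}P_r'.$$

The expression in braces has norm $\|Z\|\,e_{r-l}^{1/2}$, which proves (i).

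For (ii), let $y_l=\sigma_l^2(S)$. For $r<\kappa$,

$$(r+1)e_{r+1}=\sum_{|I|=r}\ \prod_{l\in I}y_l\ \sum_{l\notin I}y_l\ \ge\ e_r\,\delta^2,$$

and we iterate this inequality. ∎

### S2 The normalized statistic

**Lemma 4.** *Suppose $E\hat S=S$ and $\operatorname{cov}(\hat S)\le(\Omega/b)\,\mathrm{Id}$, with $\Omega\ge1$. Let $D_r=1+x_1+\dots+x_r$. For $1\le r\le\kappa$,*

$$\operatorname{var}(\hat x_r)\le(2\Omega)^{2r}D_{r-1}D_r.\tag{4}$$

*For $0\le r<\kappa$,*

$$E\hat D_r\le c_\Omega D_r,\qquad E\hat D_r^{-2}\le c_\Omega D_r^{-2},\tag{5}$$

*where $c_\Omega$ is a polynomial in $\Omega$ depending only on $\kappa$.*

*Proof.* Write $\hat S_l=S+E_l$ and expand $Y=W(\hat S_1,\dots,\hat S_r)$ by multilinearity. There is one term for each subset of positions occupied by errors, and distinct terms are uncorrelated.

A term with $l\ge1$ errors is $\Phi_l$ applied to their tensor product, whose covariance is at most $(\Omega/b)^l\,\mathrm{Id}$. By Lemma 3(i), the covariance of this term has operator norm at most $(\Omega/b)^le_{r-l}$. Its rank is at most $(q_1q_2)^l$, so its Frobenius norm is at most $\Omega^l\eta^le_{r-l}$. Hence $\Gamma=\operatorname{cov}(Y)$ satisfies

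$$\|\Gamma\|_{\rm op}\le\sum_{l=1}^r\binom rl(\Omega/b)^le_{r-l},\qquad\|\Gamma\|_F\le(2\Omega)^r\eta^rD_{r-1}.\tag{6}$$

If $Y'$ is an independent copy of $Y$, then

$$\operatorname{var}\langle Y,Y'\rangle=\|\Gamma\|_F^2+2\langle EY,\Gamma\,EY\rangle.\tag{7}$$

Since $\|EY\|^2=\eta^rx_r$ and $\|\Gamma\|_{\rm op}\le\|\Gamma\|_F$, this gives (4). The first bound in (5) follows from $E|\hat x_l|\le x_l+(2\Omega)^lD_l$.

We prove the second bound by induction, starting from $\hat D_0=D_0=1$. If $x_r\le D_{r-1}$, then $D_r\le2D_{r-1}$, and it is enough to use $\hat D_r\ge\hat D_{r-1}$. Otherwise $D_r\le2x_r$, and Chebyshev's inequality gives

$$P(|\hat x_r|<x_r/2)\le16(2\Omega)^{2r}D_{r-1}/D_r.$$

We have $\hat D_r\ge x_r/2$ unless this event occurs for both $\hat x_r'$ and $\hat x_r''$. These two statistics and $\hat D_{r-1}$ are independent. Therefore

$$E\hat D_r^{-2}\le\frac{16}{D_r^2}+256(2\Omega)^{4r}\,\frac{D_{r-1}^2}{D_r^2}\,E\hat D_{r-1}^{-2},$$

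which completes the induction. ∎

*Remark.* Under $H_0$, given the intensities and counts, the summands of $T$ are independent and centered. By Lemma 4 their variances are bounded by a polynomial in $\|p_i\|_\infty$. Thus $ET^2\le cn$ whenever $\|p_i\|_\infty$ has a uniformly bounded moment of sufficiently high order. This holds for sums of $k$ log-Gaussian terms of the form (1) with finitely many bounded components, because a normalized term is at most $\exp(2\|\log\Lambda\|_\infty)$.

**Lemma 5.** *Fix a pivot, condition on the counts, and assume A1.*

*(a) If $\operatorname{rank}S_i<\kappa$ for all $i$, then $ET^2\le cn$.*

*(b) For any $K$ and $\alpha$ there is a constant $K'$ such that $P(T>K\sqrt n)\ge1-\alpha$ whenever*

$$\sum_{i\text{ active}}\delta^2(S_i)\ge K'\,n\,\eta\,n^{-1/(2\kappa)}.$$

*Proof.* Under A1 we may take $\Omega=M^{2k+2}$. All sums below are over active days. Write $D_i$ and $\hat D_i$ for $D_{\kappa-1}$ and $\hat D_{\kappa-1}$ on day $i$. Let $\theta_i=x_{\kappa,i}/D_i$ and $\Theta=\sum\theta_i$. Then

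$$T=\sum\theta_i\frac{D_i}{\hat D_i}+\sum\xi_i,\qquad\xi_i=\frac{\hat x_{\kappa,i}-x_{\kappa,i}}{\hat D_i}.$$

The $\xi_i$ are independent and centered, and $E\xi_i^2\le c(1+\theta_i)$ by (4) and (5). Part (a) is the case in which all $\theta_i=0$.

For (b), the Cauchy–Schwarz inequality gives

$$\sum\theta_i\frac{D_i}{\hat D_i}\ \ge\ \Theta^2\Big/\sum\theta_i\frac{\hat D_i}{D_i}.$$

The last denominator has mean at most $c\Theta$. By the Markov and Chebyshev inequalities, with probability at least $1-\alpha$,

$$T\ge c\,\Theta-c'\sqrt{n+\Theta},$$

where $c$ and $c'$ now depend on $\alpha$. So it suffices to show that $\Theta$ is a large multiple of $\sqrt n$.

Let $z_i=\delta^2(S_i)/\eta$. Lemma 3(ii) gives $x_{\kappa,i}\ge x_{r,i}\,z_i^{\kappa-r}/\kappa!$ for $r<\kappa$. Hence $\theta_i\ge c\min(z_i,z_i^\kappa)$. With $z_0=n^{-1/(2\kappa)}\le1$, every $z\ge0$ satisfies

$$\min(z,z^\kappa)\ge z_0^{\kappa-1}(z-z_0).$$

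Summing over the active days gives $\Theta\ge c(K'-1)nz_0^\kappa=c(K'-1)\sqrt n$. ∎

### S3 Proof of Theorem 1

(a) Take index sets $I$ and $I'$ of size $k+1$. Compute (2) from each half of the $2k+2$ events and multiply the results. The product is bounded and has conditional mean

$$E\{(\det A_{II'})^2\mid N=2k+2\}.$$

The conditional law of $\Lambda$ is equivalent to its unconditional law, since $P(N=2k+2\mid\Lambda)>0$. So these countably many means all vanish if and only if, almost surely, all minors of order $k+1$ vanish. The bases are complete, so this is equivalent to $\operatorname{rank}\Lambda\le k$ almost surely.

(b) Take smooth, linearly independent functions $f_0,\dots,f_k$ on $B_t$ with zero integrals, and such functions $g_0,\dots,g_k$ on $B_s$. Let $w_0=1/2$, $w_1=-1/2$ and $w_l=0$ for $l>1$. For $x=0,\dots,2k+2$ put

$$\lambda_x=\sum_{l=0}^k(x-2l-1)(1+\tau f_l)(w_l+\tau g_l).$$

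Since $\sum_l(x-2l-1)w_l=1$, we have $\int\lambda_x=1$, and $\lambda_x$ is positive for small $\tau>0$. Its rank is $k$ for odd $x$ and $k+1$ for even $x$.

Draw $x$ from the binomial distribution with parameters $2k+2$ and $1/2$, conditioned to be odd for the first law and even for the second. A finite difference of order $2k+2$ annihilates polynomials of lower degree, so the two laws of $x$ have the same moments up to order $2k+1$.

Under both laws $N$ is Poisson with mean $m$ and independent of $x$. The densities in the statement are fixed multiples of $E\prod_{l=1}^r\lambda_x(t_l,\mathbf s_l)$. The product is a polynomial in $x$ of degree at most $r$, so the expectations agree. ∎

### S4 Proof of Theorem 2(a)

The number of pivots is bounded by a constant. The bound on the level therefore follows from Lemma 2, Lemma 5(a) and a union bound, for $K$ large enough.

For the power, fix $j$. Under A1 we have $\|p_i\|_\beta\le M^2$. By Taylor's theorem, $p_i$ is within $c2^{-J\beta}$ of its projection at level $J$. The choices in Section 3.3 give

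$$2^{-J\beta}\le\epsilon_j,\qquad\eta\,n^{-1/(2\kappa)}\le c\,\epsilon_j^2.\tag{8}$$

*Choice of pivot.* By A2($j$), $\sigma_j(p_i)\ge M^{-2}$. The coefficient matrix at level $J_0$ then has $j$th singular value at least $M^{-2}/2$. The sum of its squared minors of order $j$ is bounded below, so some pivot has $|\det A_0|\ge c$. For that pivot, Lemma 2 yields

$$\Delta_k^2(\lambda_i)\le c\{\delta^2(S_i)+\epsilon_j^2\}.\tag{9}$$

Assign such a pivot to each day. Under $H_1(C_1\epsilon_j)$, there is one pivot whose set of days $\mathcal I$ satisfies

$$\sum_{i\in\mathcal I}\Delta_k^2(\lambda_i)\ge cC_1^2n\epsilon_j^2.$$

*Active days.* The count $N_i$ is Poisson with mean at least $m/M$, and $4k^3b\le m/(2M)+4k^3$. Hence a day is active with probability at least $c$, and inactive with probability at most $c'/m$. For large $m$ both bounds follow from Chebyshev's inequality, and for bounded $m$ they are immediate.

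Let $w_i=\Delta_k^2(\lambda_i)$, so that $w_i\le M^2$. The sum of $w_i$ over the active days in $\mathcal I$ has mean at least $c\sum_{\mathcal I}w_i$ and variance at most $(c'/m)\sum_{\mathcal I}w_i$. It exceeds half its mean except with probability at most

$$\frac{c}{m\sum_{\mathcal I}w_i}\le\frac{c'}{C_1^2\,mn\epsilon_j^2}\le\frac{c'}{C_1^2}.$$

On that event, (9) gives

$$\sum_{i\text{ active}}\delta^2(S_i)\ge(cC_1^2-1)\,n\epsilon_j^2.\tag{10}$$

By (8), Lemma 5(b) applies, with $\alpha/2$ in place of $\alpha$, once $C_1$ is large enough. ∎

### S5 Proof of Theorem 2(b)

*Construction.* Let $\omega_1$ and $\omega_2$ be $C^\infty$ functions with compact support in the interiors of $B_t$ and $B_s$, with zero integrals and unit $L^2$ norms. Let $1/h_1$ and $1/h_2$ be multiples of $k$. Cut $B_t$ into $k$ equal slabs along the first coordinate. Each slab is a union of $K_1=h_1^{-d_1}/k$ cubes of side $h_1$. For slab $l$ put

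$$U_l(t)=\sqrt k\sum\pm\,\omega_1\{(t-t_Q)/h_1\},$$

where the sum is over its cubes, $t_Q$ is the lower corner of the cube, and the signs are independent and uniform. Define $V_l$ on $B_s$ in the same way, with $K_2=h_2^{-d_2}/k$ and independent signs. Let $\bar U_l$ and $\bar V_l$ be the versions with side $1/k$ and all signs positive. All these functions have unit norm and zero integral.

Set

$$\lambda^\circ=1+a_0\sum_{l=\kappa+1}^k\bar U_l\bar V_l,\qquad G=a\sum_{l=1}^\kappa\sqrt{y_l}\,U_lV_l,\qquad\lambda=\lambda^\circ+G.$$

Here $a_0$ is a small constant and $a=a_1h^\beta$, with $a_1\le a_0/2$ to be chosen. We take $h_1=h_2=h$, where

$$1/h=k\big\lceil(m\,n^{1/(2\kappa)})^{2/(4\beta+d)}\big\rceil.$$

Under prior $\nu\in\{0,1\}$, the vector $(y_1,\dots,y_\kappa)$ is a uniformly random permutation of the numbers

$$1-\cos\{(2l-\nu)\pi/\kappa\},\qquad l=1,\dots,\kappa.$$

The singular values of $\lambda$ are $1$, then $a_0$ repeated $j-1$ times, and the numbers $a\sqrt{y_l}\le a_0$. The bumps have disjoint supports, so $\|G\|_\beta\le ca_1$. Thus $\lambda$ and $\lambda^\circ$ are positive and satisfy A1 and A2($j$), provided $a_0$ is small and $M_0$ is large.

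Under prior 0 one of the $y_l$ vanishes, so $\lambda$ has rank $k$. Under prior 1,

$$\Delta_k^2(\lambda)=a^2\{1-\cos(\pi/\kappa)\}\ge ca_1^2\epsilon_j^2.$$

*Positive factors.* Both $\lambda^\circ$ and the functions drawn from prior 0 have the form $1+\mathbf f(t)^T\mathbf g(\mathbf s)$, with $\mathbf f$ and $\mathbf g$ taking values in $\mathbb R^{k-1}$. The nonzero coordinate pairs are $(\sqrt{a_0}\bar U_l,\sqrt{a_0}\bar V_l)$ and $(\sqrt{a_1y_l}\,U_l,\sqrt{a_1}h^\beta V_l)$, and all are uniformly small.

Let $\mathbf w_1,\dots,\mathbf w_k$ be the vertices of a centered regular simplex, scaled so that $k^{-1}\sum\mathbf w_l\mathbf w_l^T=\mathrm{Id}$. Then

$$1+\mathbf f^T\mathbf g=\frac1k\sum_{l=1}^k(1+\mathbf w_l^T\mathbf f)(1+\mathbf w_l^T\mathbf g),\tag{11}$$

and every factor is positive.

*Matching moments.* An average over $\kappa$ equally spaced angles integrates exactly every trigonometric polynomial of degree less than $\kappa$. The two lists of $y_l$ therefore have the same power sums of orders $1,\dots,\kappa-1$.

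Reversing all signs in one $U_l$ preserves its law. So $E(G^{\otimes r}\mid y)$ is zero for odd $r$, and is a polynomial in $y$ of degree $r/2$ for even $r$. Averaging over permutations makes the polynomial symmetric. A symmetric polynomial of degree less than $\kappa$ is determined by the first $\kappa-1$ power sums. Hence

$$E_0G^{\otimes r}=E_1G^{\otimes r}\qquad\text{for all } r<2\kappa.\tag{12}$$

*One replication.* Let $\mathbb Q$ be the law of the Poisson process with intensity $m\lambda^\circ$. We have $\int G=0$, and $\lambda^\circ=1$ on the support of $G$. So the likelihood ratio of $m\lambda$ with respect to $\mathbb Q$ is $L_G=\prod_{z\in X}\{1+G(z)\}$, and

$$E_{\mathbb Q}L_GL_{G'}=\exp(m\langle G,G'\rangle).$$

Let $L_\nu=E_\nu L_G$. Expanding the exponential and using (12),

$$E_{\mathbb Q}(L_1-L_0)^2=\sum_{r\ge2\kappa}\frac{m^r}{r!}\big\|E_1G^{\otimes r}-E_0G^{\otimes r}\big\|^2\le2\sum_{\nu=0}^1\sum_{r\ge2\kappa}\frac{m^r}{r!}E_\nu|\langle G,G'\rangle|^r,$$

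where $G'$ is an independent copy of $G$. Now

$$\langle G,G'\rangle=a^2\sum_l\sqrt{y_ly_l'}\,\langle U_l,U_l'\rangle\langle V_l,V_l'\rangle.$$

The two inner products on the right are independent averages of $K_1$ and $K_2$ random signs. By Khintchine's inequality, the $L^r$ norm of $\langle G,G'\rangle$ is at most $2\kappa a^2r/\sqrt{K_1K_2}$. Put

$$\rho=6k^2ma^2h_1^{d_1/2}h_2^{d_2/2}\le6k^2a_1^2\,n^{-1/(2\kappa)}.$$

Since $r^r/r!\le3^r$, for small $a_1$ we obtain

$$E_{\mathbb Q}(L_1-L_0)^2\le4\sum_{r\ge2\kappa}\rho^r\le8\rho^{2\kappa}\le8(6k^2a_1^2)^{2\kappa}/n.$$

*All replications.* Modify both priors by replacing $\lambda$ with $\lambda^\circ$ with probability $\gamma=\alpha/4$, and draw the $n$ intensities independently. The null density of one replication with respect to $\mathbb Q$ is now at least $\gamma$. The $\chi^2$ divergence between the two laws of one replication is therefore at most $8\rho^{2\kappa}/\gamma$. For $n$ replications it is at most

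$$\exp\{8(6k^2a_1^2)^{2\kappa}/\gamma\}-1.$$

Choose $a_1$ so small that the total variation distance is at most $\alpha/2$.

The modified prior 0 is supported on the restricted null hypothesis. Under the modified prior 1, Markov's inequality shows that at most $n/2$ intensities are replaced, except with probability $2\gamma$. On that event $H_1(C_0\epsilon_j)$ holds for a suitable $C_0>0$. Every test thus has risk at least $1-\alpha/2-2\gamma=1-\alpha$. ∎

### S6 Proof of the Corollary

Since $\Delta_k^2\le M^2$, the average of the $\Delta_k^2(\Lambda_i)$ is at least half its mean except with probability $4M^2/\{nE\Delta_k^2(\Lambda)\}$. The upper bound then follows from Theorem 2(a).

The priors in S5 draw the intensities independently from a common law, so they give the lower bound $C_0\epsilon_j$. For the bound of order $n^{-1/2}$, compare $\Lambda\equiv\lambda^\circ$ with the law that replaces $\lambda^\circ$, with probability $\alpha/n$, by a fixed admissible function of rank $k+1$. The two laws of the data are within total variation distance $\alpha$, while $E\Delta_k^2(\Lambda)=c\alpha/n$ under the second. ∎

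### S7 Proof of Theorem 3

Constants may now depend on $m$.

*Lower bound.* Repeat S5 with $j=1$, $h_1=1/k$ and $h_2=h$, where

$$1/h=k\big\lceil(m\,n^{1/(2k)})^{2/(4\beta+d_2)}\big\rceil.$$

The bound on $\rho$ is unchanged, and $h^\beta\asymp\epsilon_*$. The temporal functions now have a fixed scale, and $\|h^\beta V_l\|_\beta\le c$. So the positive factors in (11) satisfy A3.

*Upper bound.* Use the pivot $(\{1\},\{1\})$, so that $\kappa=k$ and $A_0=1$. Take $b=1$, choose $J\ge J_0$ with $2^{-J\beta}\asymp\epsilon_*$, and call a day active if $N_i\ge4k$.

Write $|u|$ for the level of a basis function. Fix $\vartheta\in(d_1/d_2,1)$, and let $\mathcal C$ be the set of entries $(u,v)$ of $S$ with $\vartheta|u|+|v|\le J$. This is an anisotropic hyperbolic cross, of the kind used by Griebel and Knapek (2000). Its size is

$$|\mathcal C|\le c\sum_{l\ge0}2^{ld_1+(J-\vartheta l)d_2}\le c'2^{Jd_2}.$$

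Split $S=S^{\rm in}+S^{\rm out}$ into its entries inside and outside $\mathcal C$.

The entries of $S$ are the coefficients of $p$ minus the product of its marginals. Under A3, this function is a sum of $k+1$ products whose factors have bounded Hölder norms. The level-$l$ coefficients of such a factor have norm at most $c2^{-\beta l}$. Therefore, under A3,

$$\|S^{\rm out}\|^2\le c\sum_{\vartheta l+l'>J}2^{-2\beta(l+l')}\le c'\epsilon_*^2.\tag{13}$$

Call a pair $(I,I')$ of $k$-sets *admissible* if $I$ can be matched bijectively to $I'$ through entries of $\mathcal C$. There are at most $|\mathcal C|^k$ admissible pairs. Let $\Pi$ be the coordinate projection onto them, and define

$$T_1=\sum_{i\text{ active}}\langle\hat S_{1,i}^{\rm out},\hat S_{2,i}^{\rm out}\rangle,$$

$$T_2=\sum_{i\text{ active}}\big\langle\Pi W(\hat S_{1,i},\dots,\hat S_{k,i}),\ \Pi W(\hat S_{k+1,i},\dots,\hat S_{2k,i})\big\rangle.$$

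Given the counts, the summands have means $\|S_i^{\rm out}\|^2$ and $\|\Pi W(S_i,\dots,S_i)\|^2$. Under A1, $\|S_i\|\le c$, so by Lemma 1 and (6) all the covariances involved have bounded operator norm. Then (7) gives

$$\operatorname{var}T_1\le cn2^{Jd}\le c'(n\epsilon_*^2)^2,\qquad\operatorname{var}T_2\le cn2^{Jkd_2}\le c'(n\epsilon_*^{2k})^2.$$

The first bound uses $4\beta+d\le k(4\beta+d_2)$.

We reject if $T_1>Kn\epsilon_*^2$ or $T_2>Kn\epsilon_*^{2k}$. Under A3, the mean of $T_1$ is bounded by means of (13), and the mean of $T_2$ is zero by Lemma 2. So the level is at most $\alpha/2$ for large $K$.

For the power, we first show that there is a constant $c_0>0$ such that

$$\|S^{\rm out}\|\le c_0\,\delta(S)\quad\Longrightarrow\quad\|\Pi W(S,\dots,S)\|^2\ge\frac{3\,\delta(S)^{2k}}{4\,k!}.\tag{14}$$

Every inadmissible minor of $S^{\rm in}$ vanishes. Expanding $S^{\rm in}=S-S^{\rm out}$ and applying both parts of Lemma 3,

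$$\|(\mathrm{Id}-\Pi)W(S,\dots,S)\|\le\sum_{l=1}^k\binom kl\|S^{\rm out}\|^le_{k-l}^{1/2}\le\{(1+c_0)^k-1\}\sqrt{k!\,e_k}.$$

For small $c_0$ the right side is at most $\sqrt{e_k}/2$. Since $\|W(S,\dots,S)\|^2=e_k\ge\delta^{2k}/k!$, this proves (14).

Under $H_1(C_1\epsilon_*)$, the argument leading to (10) shows that, for large $C_1$,

$$\sum_{i\text{ active}}\delta^2(S_i)\ge cC_1^2n\epsilon_*^2$$

except with probability $c'/C_1^2$. On this event there are two cases.

If the days with $\|S_i^{\rm out}\|>c_0\delta(S_i)$ contribute at least half of the sum, the conditional mean of $T_1$ is at least $cC_1^2n\epsilon_*^2$. Otherwise the remaining days contribute at least half. Then (14) and Jensen's inequality show that the conditional mean of $T_2$ is at least $cC_1^{2k}n\epsilon_*^{2k}$.

In either case, Chebyshev's inequality bounds the overall type II error probability by $\alpha/2$ once $C_1$ is large enough. ∎
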